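\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\GELU}{\mathrm{GELU}}
\newcommand{\TF}{\mathrm{Transformer}}
\newcommand{\dff}{d_{\mathrm{ff}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Quantum Transformer Revisited: A short proof via scale invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo et al.\ showed that a quantum computer can prepare the output of a transformer layer, on $N$ tokens of dimension $d$, with $\widetilde{\cO}(\sqrt N d)$ queries to block encodings of the tokens and weights.
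We give a short proof of the general form of their theorem.
Layer normalization ignores positive scalars, so the softmax denominator can be cleared and the softmax never has to be prepared.
Each sub-layer then consists of linear maps, one diagonal matrix and one amplitude amplification.
The proof is self-contained apart from the textbook formula for amplitude amplification.
It also removes the factor $d$ from the query complexity, and tolerates input errors proportional to the target error $\epsilon$ instead of $\epsilon^8$.
\end{abstract}

\section{Introduction}

A transformer layer combines self-attention with a feed-forward network, and follows each by a residual connection and layer normalization~\cite{vaswani,ba}.
Most of its arithmetic is matrix multiplication, which is well suited to quantum algorithms based on block encodings~\cite{gslw}.
The obstacle to a quantum implementation lies in the nonlinear steps between the multiplications.

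Guo et al.~\cite{guo} overcame this obstacle with a separate subroutine for each block.
Their proof develops Hadamard products and element-wise polynomials of block-encoded matrices.
It also draws on quantum singular value transformation (QSVT) and its robustness bound~\cite{gslw}, nonlinear amplitude transformation~\cite{gmf,rr}, and a polynomial approximation of the error function.
Rossi and Sarkar~\cite{rossi} later corrected the element-wise construction, reduced its space, and applied it again to self-attention.
Rattew et al.~\cite{rattew} treated residual convolutional networks by arithmetic on encoded vectors, with QSVT for the activations.

Here we prove the theorem of Ref.~\cite{guo} by first rewriting the classical layer.
After this rewriting, no Gibbs state, element-wise function of a matrix, or encoding of a mean is needed.
Two lemmas remain, each used twice, and we prove both without QSVT.

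\section{Results}

Let the rows of $S\in\mathbb R^{N\times d}$ be the tokens, and let $\TF(S,j)\in\mathbb R^d$ be the normalized output of one layer at token $j$.

\begin{theorem}[Quantum transformer, informal]\label{thm:informal}
In the setting of Ref.~\cite{guo}, the state $\sum_k\TF(S,j)_k\ket k$ can be prepared to error $\epsilon$ with $\cO(\sqrt N\log^2(N/\epsilon))$ queries to the input block encodings.
\end{theorem}

Like the informal theorem of Ref.~\cite{guo}, this assumes encoding factors $\cO(\sqrt N)$ for $S$ and $\cO(1)$ for the weights, and that both layer normalizations divide by numbers $\varsigma,\varsigma'=\Omega(1)$.
The general statement is Theorem~\ref{thm:main}, and its whole proof is Section~\ref{sm:main} of the Supplementary Material (SM).

\subsection{Quantum linear algebra}

Besides sums and products, we need two operations on an encoded vector $v$.

\emph{Element-wise function.} Lemma~\ref{lem:function} encodes $\diag(f(\re v_k))$ for an analytic function $f$.

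\emph{Normalization.} Lemma~\ref{lem:normalize} encodes $v/\|v\|$ with encoding factor one.

\subsection{Quantum transformer architecture}

Layer normalization applies the projector $P$ that removes the mean, and then scales the result to unit length.
So only the direction of its argument matters.

\emph{Attention sub-layer.}
Let $z$ be the vector of attention scores of token $j$, let $V$ be the value matrix, and let $\ket u$ be the uniform superposition of token positions.
Multiplying both the attention output and the residual by the softmax denominator shows that the sub-layer outputs the unit vector
\begin{equation}\label{eq:first}
\psi\;\propto\;P\Bigl(S^\top\ket j\bra u+\frac{V^\top}{\sqrt N}\Bigr)\diag(e^{z_k})\ket u .
\end{equation}

\emph{Feed-forward sub-layer.}
The activation is $\GELU(t)=t\,\Phi(t)$, with $\Phi$ the Gaussian distribution function.
For weights $M_1,M_2$ and $h=M_1\psi$,
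\begin{equation}\label{eq:second}
\TF(S,j)\;\propto\;P\bigl(\psi+M_2\diag(\Phi(h_k))\,h\bigr).
\end{equation}
Each of the two formulas calls for one element-wise function and one normalization.
Errors pass through the nonlinearities one entry at a time, so scalar Lipschitz bounds control them.

\subsection{Runtime and precision}

Table~\ref{tab} compares the two proofs in the regime of Theorem~\ref{thm:informal}.
In Ref.~\cite{guo}, each layer normalization writes its argument on a diagonal, subtracts the mean there, and converts back at a cost of $\sqrt d$.
Applying $P$ directly costs no queries, which accounts for the factor $d$.
SM~\ref{sm:compare} derives the formal statement of Ref.~\cite{guo} from ours.
It also shows that the input tolerance printed there is too generous in one corner of the parameter range, where Theorem~\ref{thm:main} supplies a valid one.

\begin{table}[ht]
\centering
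\begin{tabular}{lll}
\toprule
 & Ref.~\cite{guo} & This paper\\
\midrule
Queries & $\cO(\sqrt N\,d\,nL^2)$ & $\cO(\sqrt N L^2)$\\
Ancillas & $\cO(n^2L)$ & $\cO(n+\log L)$\\
Tolerated input error & order $\epsilon^8d^{-4}N^{-3}$ & order $\epsilon N^{-1/2}$\\
Norm of the output error & $L^\infty$ & $L^2$\\
\bottomrule
\end{tabular}
\caption{Here $n=\log N$, $L=\log(N/\epsilon)$, all dimensions are at most $N$, $\varsigma,\varsigma'=\Theta(1)$, and the inputs use $\cO(n)$ ancillas.}
\label{tab}
\end{table}

\section{Discussion}

The attention sub-layer is easier to implement as a whole than block by block, because its final normalization absorbs the softmax denominator.
Causal masking needs no further argument: it only changes the support of $\ket u$.

We have kept the model of Ref.~\cite{guo}, in which the attention scores are divided by their encoding factor and therefore lie in $[-1,1]$.
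For this scaling, Ref.~\cite{laif} reports a classical algorithm that samples only $\cO(1/\epsilon^2)$ tokens under the norm assumptions of Ref.~\cite{guo}.
Our result is an upper bound on block-encoding queries, and we claim no speedup over classical sampling.

\section{Methods}

\subsection{Sources of the techniques}

The scale invariance of layer normalization is noted in Ref.~\cite{ba}, and its description as a projection followed by scaling appears in Ref.~\cite{brody}.
Lemma~\ref{lem:function} is a version of the nonlinear amplitude transformation of Refs.~\cite{gmf,rr}.
Our proof of it combines the XOR trick for entrywise products (see Refs.~\cite{guo,deiml}), the qubitization walk~\cite{lowchuang}, and Alase's interpolation circuit~\cite{alase}.
Lemma~\ref{lem:normalize} is standard, and Refs.~\cite{deiml,rattew} likewise alternate arithmetic with amplification.
Applying $\diag(\Phi(h_k))$ to $h$ is the importance weighting of Ref.~\cite{rr}, which Guo et al.\ also use.
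They give a diagonal construction of their softmax state in an appendix as well.
What we add is the reduction \eqref{eq:first}, and the short proof and linear error bound that result from assembling the layer in this way.

\subsection{Classical side information}

Our circuit takes the norms of the two vectors it normalizes as classical parameters.
The construction of Ref.~\cite{guo} implicitly uses the same information.
Its polynomial for $\mathrm{erf}(\alpha\alpha_m x/\sqrt2)$ depends on the exact encoding factor $\alpha\propto1/\varsigma$.
Its amplifications to factor one are charged no logarithmic overhead, which presupposes known amplitudes, that is, the softmax denominator $Z_j$ and $\varsigma'$.
Remark~\ref{rem:unknown} shows that our proof can work with lower bounds on $\varsigma,\varsigma'$ alone, at the cost of two more logarithmic factors.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{\Roman{section}}
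\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Preliminary}

\subsection{Notation}

Vectors are columns, indices start at $0$, and $\|\cdot\|$ is the Euclidean or spectral norm.
All vectors and matrices are padded with zeros to $q=\lceil\log_2\max(N,d,\dff)\rceil$ qubits, where $\dff$ is the width of the feed-forward network.
For a circuit $U$ with $a$ ancillas, write $[U]=(\bra{0^a}\otimes I)U(\ket{0^a}\otimes I)$.
A call to a circuit may be controlled or inverted.

\subsection{Quantum procedures}

\begin{definition}[Encoding]
A circuit $U$ is an $(\alpha,\eta)$-encoding of a matrix $A$ if $\|A\|\le\alpha$ and $\|A/\alpha-[U]\|\le\eta$.
It is an $(\alpha,\eta)$-encoding of a vector $v$ if $\|v\|\le\alpha$ and $\|v/\alpha-[U]\ket0\|\le\eta$.
\end{definition}

Thus an $(\alpha,a,\epsilon)$-encoding in the notation of Ref.~\cite{guo} is an $(\alpha,\epsilon/\alpha)$-encoding with $a$ ancillas.
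The following standard rules~\cite{gslw} use each given circuit once, and we apply them without comment.

\begin{itemize}
\item \emph{Adjoints and scalars.} $U^\dagger$ encodes $A^\dagger$, and for $t>0$ the circuit $U$ encodes $tA$ with factor $t\alpha$.
\item \emph{Products.} Running $U'$ and then $U$ on separate ancillas gives the block $[U][U']$. Factors multiply and errors add. The right operand may be a vector.
\item \emph{Sums.} Prepare a qubit proportional to $\sqrt\alpha\ket0+\sqrt{\alpha'}\ket1$, use it to select $U$ or $U'$, and undo its preparation. The block is $(\alpha[U]+\alpha'[U'])/(\alpha+\alpha')$. Factors add, and the error is at most the larger of the two.
\item \emph{Projectors.} For a known state $\ket u$, flipping an ancilla according to $\ket u\bra u$ gives $(1,0)$-encodings of $I-\ket u\bra u$ and $\ket u\bra u$, hence also of $\ket j\bra u$.
\end{itemize}

The only other fact that the proof imports is \emph{amplitude amplification}~\cite[Sec.~2]{bhmt}.
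Suppose $[U]\ket0=\sin\theta\,\ket w$, with $\ket w$ a unit vector and $0<\theta<\pi/2$.
For odd $m$, performing $(m-1)/2$ Grover iterations after $U$ gives a circuit $U_m$ on the same qubits, with $m$ calls to $U$, such that $[U_m]\ket0=\sin(m\theta)\ket w$.

\section{Problem formulation}

\begin{definition}[Input assumption]\label{def:input}
We are given an $(\alpha_s,a_s,\epsilon_s)$-encoding of $S\in\mathbb R^{N\times d}$, $(\alpha_w,a_w,\epsilon_w)$-encodings of $W_q,W_k,W_v\in\mathbb R^{d\times d}$, and $(\alpha_m,a_m,\epsilon_m)$-encodings of $M_1\in\mathbb R^{\dff\times d}$ and $M_2\in\mathbb R^{d\times\dff}$.
A query is a call to one of these circuits.
As in the estimates of Ref.~\cite{guo}, each encoding factor is at least $1$ and at least the norm of its matrix.
\end{definition}

Fix a token $j$.
Let $J=\{0,\dots,N-1\}$, or $J=\{0,\dots,j\}$ for masked attention.
The scores, the values and the softmax denominator are
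\[
z=\frac{SW_kW_q^\top S^\top\ket j}{\alpha_s^2\alpha_w^2},\qquad V=SW_v,\qquad Z_j=\sum_{k\in J}e^{z_k}.
\]
Let $\ket{u_d}=d^{-1/2}\sum_{k<d}\ket k$.
The projector $P=I-\ket{u_d}\bra{u_d}$ subtracts the mean from a vector in $\mathbb R^d$.
Let $\Phi(t)=\frac12(1+\mathrm{erf}(t/\sqrt2))$, and let $\GELU(t)=t\Phi(t)$ act entrywise.
The layer in the theorem of Ref.~\cite{guo} is
\begin{align}
x&=P\Bigl(S^\top\ket j+\frac1{Z_j}\sum_{k\in J}e^{z_k}V^\top\ket k\Bigr),
&\varsigma&=\|x\|, &\psi&=x/\varsigma,\label{eq:x}\\
y&=P\bigl(\psi+M_2\GELU(M_1\psi)\bigr),
&\varsigma'&=\|y\|, &\TF(S,j)&=y/\varsigma',\label{eq:y}
\end{align}
where $\varsigma,\varsigma'>0$.
The task is to encode $\TF(S,j)$ with factor one.

Since $\|z\|\le1$, we have $1/e\le Z_j/|J|\le e$.
Since a probability vector has norm at most $1$ and $|\GELU(t)|\le|t|$, we also have
\[
\kappa_1:=\frac{2\alpha_s\alpha_w}{\varsigma}\ge1,\qquad
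\kappa_2:=\frac{2\alpha_m^2}{\varsigma'}\ge1 .
\]

\section{Main results}\label{sm:main}

\subsection{Element-wise function of an encoded vector}

We state the first lemma for the vector that a circuit actually produces, which may be complex.

\begin{lemma}[Element-wise function]\label{lem:function}
Let $v=\alpha[U]\ket0$ with $\alpha\ge1$, and let $0<\delta\le1/4$.
Let $f$ be entire, with $|f(w)|\le B$ for $|\re w|\le2\alpha$ and $|\im w|\le1$.
Then $\diag(f(\re v_k))$ has a $(2B,\delta)$-encoding that makes $\cO(\alpha\log(\alpha/\delta))$ calls to $U$ and uses $q+\cO(\log(\alpha\log(1/\delta)))$ further ancillas.
\end{lemma}

\begin{proof}
\emph{Amplitudes become eigenvalues.}
Let $U_k$ be $U$ followed by XOR of $k$ into its output register, so that $\bra0U_k\ket0=v_k/\alpha$.
With one more qubit, set
\[
Y_k=\ket0\bra1\otimes U_k+\ket1\bra0\otimes U_k^\dagger,\qquad
\ket\phi=\ket+\ket0,\qquad
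R_k=(2\ket\phi\bra\phi-I)Y_k .
\]
The unitary $Y_k$ is Hermitian, so $(R_k+R_k^\dagger)\ket\phi=2\bra\phi Y_k\ket\phi\,\ket\phi=(2\re v_k/\alpha)\ket\phi$.
The unitary $R=\sum_k\ket k\bra k\otimes R_k$ costs two calls to $U$, because $k$ enters only through CNOT gates.
The operator $F=f(\alpha(R+R^\dagger)/2)$ satisfies
\[
F\ket k\ket\phi=f(\re v_k)\ket k\ket\phi .
\]
It therefore suffices to encode $F$, with $\ket\phi$ prepared beforehand and unprepared afterwards.

\emph{Few powers of $R$ matter.}
Write $g(\theta)=f(\alpha\cos\theta)=\sum_{r\in\mathbb Z}c_re^{\ii r\theta}$, so that $F=\sum_rc_rR^r$.
For $|\im\theta|\le1/(2\alpha)$, the point $\alpha\cos\theta$ lies in the given rectangle.
Shifting the contour in the integral for $c_r$ thus gives $|c_r|\le Be^{-|r|/(2\alpha)}$.
If $m$ is the least power of two with $m\ge2\alpha\ln(4\alpha/\delta)$, then
\begin{equation}\label{eq:tail}
\sum_{|r|>m}|c_r|\le4\alpha Be^{-m/(2\alpha)}\le B\delta .
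\end{equation}

\emph{The circuit} (after Alase~\cite{alase}).
On a register of dimension $4m$, with $\theta_s=2\pi s/(4m)$, define
\[
T_{\mu\nu}=\frac1{4m}\sum_{s=0}^{4m-1}g(\theta_s)e^{-\ii(\mu-\nu)\theta_s}
=\sum_{r\equiv\mu-\nu\ (\mathrm{mod}\ 4m)}c_r .
\]
The matrix $T$ is diagonal in the Fourier basis, with eigenvalues $g(\theta_s)$, so a controlled rotation of one ancilla has block $T/B$.
Let $\Lambda=\sum_\mu\ket\mu\bra\mu\otimes R^\mu$, which costs $4m-1$ calls to $R$.
Start the register in the uniform superposition over $m\le\nu<2m$, apply $\Lambda(T/B)\Lambda^\dagger$, and undo the preparation of the uniform superposition over all $4m$ values.
The resulting block is
\[
\frac1{2B}\cdot\frac1m\sum_{\nu=m}^{2m-1}\ \sum_{\mu=0}^{4m-1}T_{\mu\nu}R^{\mu-\nu}.
\]
For each $\nu$, the exponent $\mu-\nu$ runs over $4m$ consecutive integers that include $-m,\dots,m$.
So the inner sum contains every $c_r$ once, multiplied by a power of $R$, and this power is $R^r$ when $|r|\le m$.
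By \eqref{eq:tail} the inner sum is within $2B\delta$ of $F$.
Hence the block is within $\delta$ of $F/(2B)$.
\end{proof}

\subsection{Normalization of an encoded vector}

\begin{lemma}[Normalization]\label{lem:normalize}
Let $U$ be an $(\alpha,\eta)$-encoding of $v\ne0$, and let $\beta=\alpha/\|v\|$ be given.
Then $v/\|v\|$ has a $(1,6\beta\eta)$-encoding that makes $\cO(\beta)$ calls to $U$ and uses one further ancilla.
\end{lemma}

\begin{proof}
We may assume $\beta\eta\le1/2$, since any circuit has error at most $2$.
The vector $w=\beta[U]\ket0$ is within $\beta\eta$ of $v/\|v\|$.
So $\|w\|$ is within $\beta\eta$ of $1$, and $w/\|w\|$ is within $2\beta\eta$ of $v/\|v\|$.

Let $m\ge3$ be the least odd integer with $m\ge2\beta$, and put $\theta_0=\pi/(2m)$.
Rotating a new ancilla multiplies the block by $\beta\sin\theta_0\le1$, which gives the vector $\sin\theta_0\,w$.
Its norm is $\sin\theta:=\|w\|\sin\theta_0\le3/4$, and amplitude amplification turns it into $\sin(m\theta)\,w/\|w\|$.
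As $\arcsin$ is $2$-Lipschitz on $[0,3/4]$,
\[
|1-\sin(m\theta)|\le m|\theta-\theta_0|\le2m\beta\eta\sin\theta_0\le\pi\beta\eta .
\]
The total error is at most $(2+\pi)\beta\eta$.
\end{proof}

\subsection{Quantum single-layer transformer}

\begin{theorem}[Quantum single-layer transformer]\label{thm:main}
There is an absolute constant $0<c\le1/4$ with the following property.
Let $0<\epsilon\le1$, and suppose that the inputs of Definition~\ref{def:input} satisfy
\[
\epsilon_s,\epsilon_w,\epsilon_m\le\delta:=\frac{c\,\epsilon}{\kappa_1\kappa_2}
=\frac{c\,\epsilon\,\varsigma\varsigma'}{4\alpha_s\alpha_w\alpha_m^2}.
\]
Given the numbers $Z_j\varsigma$ and $\varsigma'$, one can construct a $(1,\epsilon)$-encoding of $\TF(S,j)$ with
\[
\cO\Bigl(\frac{\alpha_s\alpha_w\alpha_m^3}{\varsigma\varsigma'}\,\log\frac1\delta\,\log\frac{\alpha_m}\delta\Bigr)
\]
queries and $\cO(q+a_s+a_w+a_m+\log(\alpha_m\log(1/\delta)))$ ancillas.
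\end{theorem}

\begin{proof}
All implied constants are absolute and independent of $c$.

\emph{Attention sub-layer.}
The product rule gives a $(1,4\delta)$-encoding of $z$.
Let $\tilde z$ be the vector it encodes exactly.
Lemma~\ref{lem:function} with $f=\exp$, $\alpha=1$ and $B=e^2$ encodes $\diag(e^{\re\tilde z_k})$ using $\cO(\log(1/\delta))$ queries.
Since $\exp$ is $e$-Lipschitz on $[-1,1]$, the same circuit is a $(2e^2,\cO(\delta))$-encoding of $E=\diag(e^{z_k})$.

Let $\ket u=|J|^{-1/2}\sum_{k\in J}\ket k$, so that $\bra uE\ket u=Z_j/|J|$.
Multiplying \eqref{eq:x} by this number gives
\begin{equation}\label{eq:key}
\frac{Z_j}{|J|}\,x=P\Bigl(S^\top\ket j\bra u+\frac{W_v^\top S^\top}{\sqrt{|J|}}\Bigr)E\ket u .
\end{equation}
The right side is encoded with factor $\cO(\alpha_s\alpha_w)$ and error $\cO(\delta)$.
The left side has direction $\psi$ and known norm $Z_j\varsigma/|J|\ge\varsigma/e$.
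Lemma~\ref{lem:normalize}, with $\beta=\cO(\kappa_1)$, gives a $(1,\cO(\kappa_1\delta))$-encoding $U_\psi$ of $\psi$ using $\cO(\kappa_1\log(1/\delta))$ queries.

\emph{Feed-forward sub-layer.}
The product rule gives an $(\alpha_m,\cO(\kappa_1\delta))$-encoding of $h=M_1\psi$.
Let $\tilde h$ be the vector it encodes exactly with factor $\alpha_m$.
On the strip $|\im w|\le1$ we have $|\Phi'(w)|\le\sqrt{e/(2\pi)}<1$, and hence $|\Phi(w)|\le2$.
Lemma~\ref{lem:function} gives a $(4,\delta)$-encoding of $\diag(\Phi(\re\tilde h_k))$ using $\cO(\alpha_m\log(\alpha_m/\delta))$ calls to $U_\psi$ and to the encoding of $M_1$.
Multiply this matrix by $\tilde h$.
On the real line $|\GELU'|\le2$ and $0\le\Phi\le1$, so separating real and imaginary parts gives
\[
\bigl|\Phi(\re\tilde h_k)\,\tilde h_k-\GELU(h_k)\bigr|\le2|\tilde h_k-h_k| .
\]
The product is therefore a $(4\alpha_m,\cO(\kappa_1\delta))$-encoding of $\GELU(h)$.
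By \eqref{eq:y} we obtain a $(1+4\alpha_m^2,\cO(\kappa_1\delta))$-encoding of $y$.
Lemma~\ref{lem:normalize}, with $\beta=\cO(\kappa_2)$, encodes $y/\varsigma'$ with factor one and error $\cO(\kappa_1\kappa_2\delta)=\cO(c\epsilon)$.
This is at most $\epsilon$ when $c$ is small enough.

\emph{Cost.}
The number of queries is $\cO(\kappa_2)\cdot\cO(\alpha_m\log(\alpha_m/\delta))\cdot\cO(\kappa_1\log(1/\delta))$.
The ancilla bound holds because we applied the rules and lemmas a fixed number of times.
\end{proof}

Taking $\alpha_s=\cO(\sqrt N)$, $\alpha_w,\alpha_m=\cO(1)$ and $\varsigma,\varsigma'=\Omega(1)$ gives Theorem~\ref{thm:informal}.

\section{Discussion of the hypotheses}\label{sm:compare}

\subsection{Recovering the original statement}

In the formal theorem of Ref.~\cite{guo}, $|J|=N=2^n$, the index registers have $q=\cO(n)$ qubits, and the input errors are of order
\[
\tau=\epsilon^8d^{-4}\alpha_m^{-14}\alpha_s^{-6}\alpha_w^{-6}\varsigma^2\varsigma'^8\sqrt{Z_j/N}.
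\]
We recover that theorem when $\epsilon\varsigma'=\cO(\alpha_m^{12/7})$.
As $\varsigma'\le2\alpha_m^2$, this condition is automatic if $\alpha_m=\cO(1)$, if $\varsigma'=\cO(1)$, or if $\epsilon\le\alpha_m^{-2/7}$.
Without it the printed statement is false, by Remark~\ref{rem:sharp}.
Theorem~\ref{thm:main} itself needs no such condition.

\begin{corollary}[The theorem of Guo et al.]
In this setting, suppose $\epsilon_s,\epsilon_w,\epsilon_m$ are at most a sufficiently small constant times $\tau$, and put $\ell=n\log(1/(\epsilon_s+\epsilon_w))$.
Then $\TF(S,j)$ has a state encoding with factor one, $L^\infty$ error at most $\epsilon$, and $\cO(\ell(n+a_s+a_w)+a_m)$ ancillas, whose query complexity is
\[
\cO\Bigl(d\,\alpha_s\alpha_w\alpha_m^3\,\ell\,\sqrt{\frac N{Z_j}}\,\frac1{\varsigma\varsigma'}\log\frac1{\epsilon_m}\Bigr).
\]
\end{corollary}

\begin{proof}
We have
\[
\frac{\tau\kappa_1\kappa_2}{\epsilon}
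=4\cdot\frac{(\epsilon\varsigma')^7}{\alpha_m^{12}}\cdot\frac{\varsigma}{(\alpha_s\alpha_w)^5}\cdot\frac{\sqrt{Z_j/N}}{d^4}=\cO(1),
\]
so the input errors are at most $\delta$ and Theorem~\ref{thm:main} applies.
Moreover $\delta\le\epsilon/\kappa_2=\cO(\alpha_m^{-2/7})$, so $\log(\alpha_m/\delta)=\cO(\log(1/\delta))$.
Finally, $\log(1/\delta)$ is both $\cO(\ell/n)$ and at most $\log(1/\epsilon_m)$, we have $N/Z_j\ge1/e$, and the $L^2$ error bounds the $L^\infty$ error.
The stated bounds follow, with a factor $dn$ to spare in the queries.
\end{proof}

\begin{remark}[The exponent $12/7$ is sharp]\label{rem:sharp}
Take $N=d=\dff=4$, $W_q=W_k=W_v=0$, $\alpha_s=\alpha_w=1$ and $\epsilon=1/4$.
Let $p=(1,-1,0,0)^\top/\sqrt2$, $p'=(0,0,1,-1)^\top/\sqrt2$ and $0<t\le1$.
Let $S^\pm$ have row $j$ equal to $(p\pm tp')^\top/\sqrt{1+t^2}$ and all other rows zero.
Put $M_1=\alpha_mI$ and $M_2=\alpha_m(tpp^\top+p'p'^\top)$.
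From $\GELU(s)-\GELU(-s)=s$ we get
\[
y^\pm=\frac{(1+t\alpha_m^2/2)\,p\pm(t+t\alpha_m^2/2)\,p'}{\sqrt{1+t^2}} .
\]
The two instances have the same $Z_j$, $\varsigma$ and $\varsigma'$.
Now let $t\alpha_m^{2/7}\to\infty$, however slowly.
Then $\varsigma'=\Theta(t\alpha_m^2)$, and $\tau=\Theta(t^8\alpha_m^2)$ eventually exceeds any constant multiple of $2t\ge\|S^+-S^-\|$.
So one circuit is an admissible encoding of both $S^+$ and $S^-$.
Yet the two outputs tend to $(1,-1,\pm1,\mp1)^\top/2$, which are at $L^\infty$ distance $1>2\epsilon$.
No construction from the encodings and the scalar parameters can be correct on both instances.
\end{remark}

\subsection{Unknown normalization factors}

\begin{remark}\label{rem:unknown}
Suppose that only positive lower bounds on $\varsigma,\varsigma'$ are known, and define $\kappa_1,\kappa_2,\delta$ from them.
Fixed-point amplitude amplification~\cite[Theorem~27]{gslw} takes a circuit with $\|[U]\ket0\|>\gamma$ and gives a $(1,\delta)$-encoding of $[U]\ket0/\|[U]\ket0\|$, using $\cO(\gamma^{-1}\log(1/\delta))$ calls and one further ancilla.
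Use it in place of Lemma~\ref{lem:normalize}.
By the first paragraph of the proof of that lemma, the error is at most $2\beta\eta+\delta$.
The two amplitudes are at least $\Omega(1/\kappa_1)-\cO(\delta)$ and $\Omega(1/\kappa_2)-\cO(\kappa_1\delta)$.
For small $c$ we may thus take $\gamma=\Omega(1/\kappa_1)$ and $\gamma=\Omega(1/\kappa_2)$, respectively.
Theorem~\ref{thm:main} then holds with the lower bounds in place of $\varsigma,\varsigma'$, with no knowledge of $Z_j$, and with an additional factor $\log^2(1/\delta)$ in the queries.
\end{remark}

\end{document}
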